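# A short proof of the risk bounds for needlet regression on the hyper-sphere with uniform design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded function $f$ on the sphere $\mathbb S^d$ is observed with Gaussian noise at uniformly distributed points. Monnier (2011) bounded the $\mathbb L^p$ risks, $1\le p\le\infty$, of two needlet estimators of $f$ over Besov balls $B^s_{r,q}(M)$ with $s>d/r$. One estimator uses stochastic thresholds and the other a deterministic threshold, both tuned using $\|f\|_\infty$, the noise level and the power of the loss. We give a short proof of this theorem under its original tuning conditions. A single event, obtained from Bernstein's inequality, reduces the problem to summing geometric series, for either estimator and every loss. The proof also removes the additional powers of $\log n$ from the bounds, except on the boundary between the regular and sparse cases.

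**Keywords:** Non-parametric regression, uniform design, needlets, hard thresholding, stochastic thresholding, Bernstein's inequality.

**Mathematics Subject Classification:** 62G08, 62G05, 62C20.

## 1 Introduction

Measurements in geophysics and astrophysics are often indexed by a direction, and the signals behind them may be smooth in one region and irregular in another (Freeden et al. (1998); Marinucci et al. (2008)). The needlets of Narcowich et al. (2006a,b) are well suited to such signals. They form a tight frame, are localized in space and frequency, and describe Besov regularity through the size of their coefficients. Baldi et al. (2009) used needlet thresholding to estimate a density on the sphere. Later work has dealt with regression on spin fiber bundles (Durastanti et al. (2012)), an inverse problem with data-driven thresholds (Gautier and Le Pennec (2018)) and variance estimation (Durastanti and Shevchenko (2026)).

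We consider $n$ independent copies $(Y_i,T_i)$ of the pair $(Y,T)$ given by

$$Y=f(T)+\sigma V,\qquad T\sim\mathcal U(\mathbb S^d),\quad V\sim\mathcal N(0,1),\tag{1}$$

where $V$ and $T$ are independent, $\sigma>0$ and $f$ is bounded. Monnier (2011) introduced two thresholding estimators $f^\circledast$ and $f^\bigstar$ for this model. His main result, Theorem 6.1 of that paper, bounds their risks over Besov balls with $s>d/r$, under explicit conditions on the tuning constants. We reprove it in full as Corollary 5.2, by way of the stronger Theorem 5.1. The companion lower bound, which he states without proof, is a separate result and is not treated here.

Monnier's proof follows the scheme of Baldi et al. (2009), variants of which are used in the later papers above. The error is split into four terms according to the sizes of the true and empirical coefficients. These terms are controlled by tail bounds, moment bounds and bounds on moments of maxima. The truncation bias and the uniform loss each need a further argument. The stochastic threshold also calls for a self-normalized deviation bound, which Monnier derives from a reverse Hölder inequality.

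Our starting point is an older idea from the Gaussian sequence model. When all noise coordinates lie below the threshold, thresholding can be analyzed deterministically (Donoho (1995); Donoho et al. (1995)). The summation over levels in Section 8 is also classical; see Delyon and Juditsky (1996), Donoho et al. (1997) and its use in Giné and Nickl (2009). Our contribution is to show that these ideas give the whole of Monnier's theorem, in expectation and with his tuning constants. Three observations make the argument short.

- One application of Bernstein's inequality, with three choices of weight, controls the empirical mean, the empirical coefficients and the stochastic thresholds. Design and noise are never separated.
- Beyond the last level used by the estimator, the coefficients of a bounded function are at most a constant times $\sqrt{\log n/n}$. They obey the same error bound as the thresholded coefficients, so there is no separate bias term.
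- The exceptional event is so unlikely that the trivial bound on the estimator, of order $n$, suffices there.

Thus we need no four-term decomposition, no moment or maximal inequality for the coefficient errors, and no self-normalized inequality. The only results quoted are the standard properties of the needlet frame and Bernstein's inequality.

Sections 2 and 3 collect what we need about needlets and Besov balls. Section 4 defines the estimators and Section 5 states the results. Section 6 reduces them to two propositions, which are proved in Sections 7 and 8.

The letter $C$ denotes a constant that may change between occurrences. It may depend on the needlet system, on $d,p,s,r,M,\sigma,z$, on a bound $F$ for $\|f\|_\infty$ and on the tuning constants, but not on $n$, $f$, $j$ or $\eta$. We write $a\wedge b=\min(a,b)$ and assume $n\ge3$.

## 2 Needlets and their basic properties

### 2.1 Kernels, quadrature and needlets

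Let $d\ge1$. Integrals and $\mathbb L^p$ norms refer to the surface measure on $\mathbb S^d$, whose total mass is $\omega_d$. We write $\bar g=\omega_d^{-1}\int g$.

Let $P_l(x,y)$ be the kernel of the projector onto spherical harmonics of degree $l$. Let $b\ge0$ be a smooth Littlewood-Paley window, supported in $[1/2,2]$, with $\sum_{j\ge0}b^2(l/2^j)=1$ for $l\ge1$. For each $j\ge0$, take a quadrature formula that is exact up to degree $2^{j+2}$, with nodes $\eta\in\mathcal Z_j$ and weights $\lambda_\eta$ bounded above and below by constant multiples of $2^{-jd}$. In particular, $\#\mathcal Z_j\le C2^{jd}$. The needlets are

$$\psi_{j,\eta}(x)=\sqrt{\lambda_\eta}\,\Psi_j(x,\eta),\qquad \Psi_j=\sum_{l\ge0}b(l/2^j)P_l .$$

Put $w_j(x,y)=(1+2^j\operatorname{dist}(x,y))^{-d-1}$, where dist is the geodesic distance. We use the following facts from Narcowich et al. (2006a,b). Every $g\in\mathbb L^2$ satisfies

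$$g=\bar g+\sum_{j\ge0}\sum_{\eta\in\mathcal Z_j}(g,\psi_{j,\eta})\psi_{j,\eta}\quad\text{in }\mathbb L^2,\tag{2}$$

and there are positive constants $C,c_2,C_2,C_\infty$ such that

$$|\Psi_j|\le C2^{jd}w_j,\qquad c_2\le\|\psi_{j,\eta}\|_2\le C_2,\qquad\|\psi_{j,\eta}\|_\infty\le C_\infty2^{jd/2}.\tag{3}$$

We set

$$\nu=\sup_{j,\eta}\|\psi_{j,\eta}\|_2,\qquad\Lambda=\omega_dC_\infty^2/c_2^2 .$$

Taking $g=\psi_{j,\eta}$ in (2) and pairing with $g$ gives $\|g\|_2^2\ge\|g\|_2^4$. Hence $\nu\le1$, as noted by Durastanti et al. (2012), and so $\nu^2\le C_2$.

### 2.2 A synthesis inequality

The next lemma is known (Baldi et al. (2009, Lemma 2)). We include a proof to keep the argument self-contained.

**Lemma 2.1.** *We have $\|\psi_{j,\eta}\|_1\le C2^{-jd/2}$. Moreover, for $1\le p\le\infty$ and any real vector $\gamma=(\gamma_\eta)_{\eta\in\mathcal Z_j}$,*

$$\Big\|\sum_{\eta\in\mathcal Z_j}\gamma_\eta\psi_{j,\eta}\Big\|_p\le C2^{jd(\frac12-\frac1p)}\|\gamma\|_{\ell^p}.\tag{4}$$

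*Proof.* The first claim follows from $|\psi_{j,\eta}|\le C2^{jd/2}w_j(\eta,\cdot)$ and $\int w_j(x,y)\,dy\le C2^{-jd}$. These two bounds also give $\int\psi_{j,\eta}^2/w_j(\eta,\cdot)\le C$. By Cauchy-Schwarz, it follows that $\int w_j(\eta,\cdot)\psi_{j,\eta}^2\ge c_2^4/C$.

The triangle inequality gives $w_j(x,\eta)w_j(\eta,y)\le w_j(x,y)$. The quadrature formula gives $\sum_\eta\psi_{j,\eta}(y)^2=\|\Psi_j(y,\cdot)\|_2^2\le C2^{jd}$. Therefore

$$\sum_\eta w_j(x,\eta)\le C\int w_j(x,y)\sum_\eta\psi_{j,\eta}(y)^2\,dy\le C .$$

Thus $\sum_\eta|\psi_{j,\eta}|\le C2^{jd/2}$, which proves (4) for $p=\infty$. For finite $p$, integrate Hölder's inequality

$$\Big|\sum_\eta\gamma_\eta\psi_{j,\eta}\Big|^p\le\Big(\sum_\eta|\psi_{j,\eta}|\Big)^{p-1}\sum_\eta|\gamma_\eta|^p|\psi_{j,\eta}| .\qquad\square$$

## 3 Besov balls and needlet coefficients

Write $\beta_{j,\eta}=(f,\psi_{j,\eta})$ and $\beta_j=(\beta_{j,\eta})_{\eta\in\mathcal Z_j}$. For $s>0$ and $0<r,q\le\infty$, put $a=s+d/2-d/r$. As in Monnier (2011), the ball $B^s_{r,q}(M)$ consists of the functions for which the sequence $(2^{ja}\|\beta_j\|_{\ell^r})_{j\ge0}$ has $\ell^q$ (quasi-)norm at most $M$. The equivalence with the Littlewood-Paley definition is Theorem 5.5 of Narcowich et al. (2006a). We use only the consequence

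$$\|\beta_j\|_{\ell^r}\le M2^{-ja},\qquad j\ge0.\tag{5}$$

For $s>d/r$ and $1\le p\le\infty$, the exponents in the rates are

$$\varsigma=\frac{s}{2s+d},\qquad\vartheta=\frac{s-d/r+d/p}{2a}.$$

We write $\vartheta^\infty$ for the value of $\vartheta$ at $p=\infty$.

## 4 Setting and needlet estimators of $f$

Let $t=\sqrt{\log n/n}$. Given $C_0>0$, let $J$ be the largest integer such that $2^{Jd}\le n/(C_0\log n)$. This includes Monnier's choice, in which equality holds. Define

$$\hat P_0=\frac1n\sum_{i\le n}Y_i,\qquad\hat\beta_{j,\eta}=\frac{\omega_d}{n}\sum_{i\le n}Y_i\psi_{j,\eta}(T_i),\qquad\varrho_{j,\eta}^2=\frac1n\sum_{i\le n}\psi_{j,\eta}(T_i)^2 .$$

Their expectations are respectively $\bar f$, $\beta_{j,\eta}$ and $\mu_{j,\eta}=\|\psi_{j,\eta}\|_2^2/\omega_d$.

For positive constants $\varpi$ and $\kappa$, the stochastic and deterministic thresholds are

$$\tau^\circledast_{j,\eta}=\varpi\varrho_{j,\eta}t,\qquad\tau^\bigstar_{j,\eta}=\kappa t .$$

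The symbol $\diamond$ stands for either $\circledast$ or $\bigstar$. The estimators are

$$f^\diamond=\hat P_0+\sum_{j\ge0}\sum_{\eta\in\mathcal Z_j}\beta^\diamond_{j,\eta}\psi_{j,\eta},\qquad
\beta^\diamond_{j,\eta}=\begin{cases}\hat\beta_{j,\eta}\mathbb 1_{\{|\hat\beta_{j,\eta}|\ge\tau^\diamond_{j,\eta}\}},&j\le J,\\[2pt]0,&j>J.\end{cases}$$

## 5 Rates for $\mathbb L^p$ norms over Besov balls

For $z\ge1$ and $F\ge0$, consider the tuning conditions

$$\varpi\ge3\omega_d(F+\sigma)\sqrt{z+1},\qquad C_0\ge20(z+1)\Lambda,\tag{$\mathfrak H_z^\circledast$}$$

$$\kappa\ge3\nu\sqrt{\omega_d}\,(F+\sigma)\sqrt{z+1},\qquad C_0\ge5(z+1)\Lambda.\tag{$\mathfrak H_z^\bigstar$}$$

**Theorem 5.1.** *In model (1), let $z\ge1$, $1\le p\le\infty$, $0<r,q\le\infty$ and $s>d/r$. Under $\mathfrak H_z^\diamond$,*

$$\sup_{f\in B^s_{r,q}(M),\ \|f\|_\infty\le F}\mathbb E\|f^\diamond-f\|_p^z\le CR_n^z,$$

*where*

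$$R_n=\begin{cases}(\log n/n)^{\varsigma},&p<\infty\text{ and }r>\frac{dp}{2s+d},\\[3pt](\log n/n)^{\vartheta},&p=\infty\text{ or }r<\frac{dp}{2s+d},\\[3pt](\log n)(\log n/n)^{\vartheta},&p<\infty\text{ and }r=\frac{dp}{2s+d}.\end{cases}$$

Monnier's tuning conditions are

$$\varpi\ge4\max\big(4e^2\omega_d^2\|f\|_\infty^2,\ \omega_d^2\sigma^2,\ z+1\big),\qquad C_0\ge\varpi\max\Big(\frac{2C_\infty^2}{c_2^2e^2},\frac2{m^-}\Big),\tag{$\mathfrak C_z^\circledast$}$$

$$\kappa\ge4\max\big(2\omega_dC_2\max(4\|f\|_\infty^2,3\sigma^2),\ z+1\big),\qquad C_0>\max\Big(6\omega_d\|f\|_\infty C_\infty,\frac{\kappa}{2m^-}\Big).\tag{$\mathfrak C_z^\bigstar$}$$

Here $m^-=x_0^2/(8C_4^4+\frac83C_\infty^2x_0)$ with $x_0=c_2^2/\omega_d$, and $C_4$ is a positive constant whose value will not matter. Since these conditions involve $\|f\|_\infty$, the suprema below run over the functions in $B^s_{r,q}(M)$ that satisfy them, the tuning constants being fixed.

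**Corollary 5.2** (Monnier (2011, Theorem 6.1)). *In model (1), let $0<r,q\le\infty$ and $s>d/r$.*

*a) For $z>1$, under $\mathfrak C_z^\diamond$,*

$$\sup_f\mathbb E\|f^\diamond-f\|_\infty^z\le C(\log n)^{2z}\Big(\frac n{\log n}\Big)^{-z\vartheta^\infty}.$$

*b) For $1\le p<\infty$, under $\mathfrak C_p^\diamond$,*

$$\sup_f\mathbb E\|f^\diamond-f\|_p^p\le C(\log n)^p\begin{cases}(n/\log n)^{-p\vartheta},&r\le\frac{dp}{2s+d}\text{ and }p\ge2,\\[3pt](n/\log n)^{-p\varsigma},&r>\frac{dp}{2s+d}.\end{cases}$$

By Theorem 5.1, the factor $(\log n)^{2z}$ in a) can be dropped. So can the factor $(\log n)^p$ in b), unless $r=dp/(2s+d)$.

## 6 Proof of the rates

The proof rests on two propositions about the deterministic quantity

$$D(f)=\sum_{j\ge0}D_j,\qquad D_j=2^{jd(\frac12-\frac1p)}\big\|(|\beta_{j,\eta}|\wedge t)_{\eta\in\mathcal Z_j}\big\|_{\ell^p}.$$

The first involves no smoothness, and the second no probability.

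**Proposition 6.1.** *Let $z\ge1$, $1\le p\le\infty$ and $\|f\|_\infty\le F$. Under $\mathfrak H_z^\diamond$,*

$$\mathbb E\|f^\diamond-f\|_p^z\le C\,(t+D(f))^z .$$

**Proposition 6.2.** *If $f\in B^s_{r,q}(M)$ with $s>d/r$, and $1\le p\le\infty$, then $t+D(f)\le CR_n$.*

Together they give Theorem 5.1.

*Proof of Corollary 5.2.* Let $F$ be the supremum of $\|f\|_\infty$ over the functions under consideration. The first inequality in $\mathfrak C_z^\diamond$ shows that $F$ is finite, and it remains true with $F$ in place of $\|f\|_\infty$. We check $\mathfrak H_z^\diamond$, noting that $1/m^-\ge8\Lambda/3$.

Under $\mathfrak C_z^\circledast$ we have $\sqrt{z+1}\le\frac12\sqrt\varpi$ and

$$\omega_d(F+\sigma)\le\Big(\frac1{4e}+\frac12\Big)\sqrt\varpi\le\frac23\sqrt\varpi,\qquad C_0\ge\frac{2\varpi}{m^-}\ge\frac{64}3(z+1)\Lambda .$$

Under $\mathfrak C_z^\bigstar$ we have $\sqrt{z+1}\le\frac12\sqrt\kappa$ and, since $\nu^2\le C_2$,

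$$\nu\sqrt{\omega_d}\,(F+\sigma)\le\Big(\frac1{\sqrt{32}}+\frac1{\sqrt{24}}\Big)\sqrt\kappa\le\frac23\sqrt\kappa,\qquad C_0\ge\frac\kappa{2m^-}\ge\frac{16}3(z+1)\Lambda .$$

So $\mathfrak H_z^\diamond$ holds in both cases. Apply Theorem 5.1 with $p=\infty$ for a), and with $z=p$ for b). $\square$

## 7 Proof of Proposition 6.1

### 7.1 Two lemmas

We use Bernstein's inequality in the following form (Boucheron et al. (2013, Theorem 2.10)). Let $X_1,\dots,X_n$ be independent, and let $v,c>0$ satisfy $\sum_i\mathbb E|X_i|^k\le\frac{k!}2vc^{k-2}$ for all integers $k\ge2$. Then, for $x>0$,

$$\mathbb P\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>\sqrt{2vx}+cx\Big)\le2e^{-x}.$$

**Lemma 7.1.** *Let $(U_i,T_i)$ be independent copies of $(U,T)$. Suppose that $K>0$ and $\mathbb E(|U|^k\mid T)\le\frac{k!}2K^k$ for all integers $k\ge2$. Let $\psi$ be a function with $|\psi|\le H$ and $\mu=\mathbb E\psi(T)^2>0$. For every $u>0$, with probability at least $1-2e^{-nu^2}$,*

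$$\Big|\frac1n\sum_{i\le n}U_i\psi(T_i)-\mathbb E[U\psi(T)]\Big|\le Ku\big(\sqrt{2\mu}+Hu\big).$$

*Proof.* We have $\mathbb E|U\psi(T)|^k\le\frac{k!}2K^kH^{k-2}\mu$. Take $v=nK^2\mu$, $c=KH$ and $x=nu^2$. $\square$

Since $\mathbb E|V|^k\le k!/2$ and $1\le k!/2$ for $k\ge2$, Minkowski's inequality gives

$$\mathbb E(|Y|^k\mid T)\le\tfrac{k!}2(F+\sigma)^k,\qquad k\ge2.\tag{6}$$

So the lemma applies to $U=Y$ with $K=F+\sigma$. It also applies to $U=\psi(T)$ with $K=H$.

**Lemma 7.2.** *If $|y-\beta|\le0.99\,\tau$, then $|y\mathbb 1_{\{|y|\ge\tau\}}-\beta|\le100\,(|\beta|\wedge\tau)$.*

*Proof.* If $|y|\ge\tau$, the error is at most $\tau$, and $\tau\le100|\beta|$. Otherwise the error equals $|\beta|$, and $|\beta|\le2\tau$. $\square$

### 7.2 A single event

Set

$$u=t\sqrt{\tfrac32(z+1)},\qquad\delta^2=\frac{3(z+1)\Lambda}{2C_0},\qquad\Delta_{j,\eta}=\omega_d(F+\sigma)\,u\sqrt{\mu_{j,\eta}} .$$

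For $0\le j\le J$, (3) and the bound $2^{Jd}\le1/(C_0t^2)$ give

$$\|\psi_{j,\eta}\|_\infty^2u^2\le\frac{3(z+1)C_\infty^2}{2C_0}=\frac{\delta^2c_2^2}{\omega_d}\le\delta^2\mu_{j,\eta}.$$

Apply Lemma 7.1 with $(U,\psi)$ equal to $(Y,1)$, to $(Y,\psi_{j,\eta})$ and to $(\psi_{j,\eta}(T),\psi_{j,\eta})$, for all $0\le j\le J$ and $\eta\in\mathcal Z_j$. On the intersection $G$ of the resulting events,

$$|\hat P_0-\bar f|\le Ct,\qquad|\hat\beta_{j,\eta}-\beta_{j,\eta}|\le(\sqrt2+\delta)\Delta_{j,\eta},\qquad|\varrho_{j,\eta}^2-\mu_{j,\eta}|\le\delta(\sqrt2+\delta)\mu_{j,\eta}.\tag{7}$$

There are at most $Cn$ such events, so

$$\mathbb P(G^c)\le Cne^{-nu^2}=Cn^{-(3z+1)/2}.\tag{8}$$

We claim that on $G$, for $0\le j\le J$,

$$|\hat\beta_{j,\eta}-\beta_{j,\eta}|\le0.99\,\tau^\diamond_{j,\eta}\qquad\text{and}\qquad\tau^\diamond_{j,\eta}\le Ct.\tag{9}$$

Under $\mathfrak H_z^\bigstar$ we have $\delta^2\le3/10$, so $\sqrt2+\delta<2$. Since $\omega_d\sqrt{\mu_{j,\eta}}\le\nu\sqrt{\omega_d}$, we also have $\kappa t\ge\sqrt6\,\Delta_{j,\eta}$. The claim follows from $2<0.99\sqrt6$.

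Under $\mathfrak H_z^\circledast$ we have $\delta^2\le3/40$, so $\delta<0.28$ and $\sqrt2+\delta<1.7$. Then (7) gives $\frac12\mu_{j,\eta}\le\varrho_{j,\eta}^2\le\frac32\mu_{j,\eta}$, whence $\sqrt3\,\Delta_{j,\eta}\le\varpi\varrho_{j,\eta}t\le Ct$. The claim follows from $1.7<0.99\sqrt3$.

### 7.3 The error on $G$ and on its complement

On $G$, Lemma 7.2 and (9) give

$$|\beta^\diamond_{j,\eta}-\beta_{j,\eta}|\le C\,(|\beta_{j,\eta}|\wedge t)\tag{10}$$

for $j\le J$. The same bound holds for $j>J$, because then $\beta^\diamond_{j,\eta}=0$ and

$$|\beta_{j,\eta}|\le F\|\psi_{j,\eta}\|_1\le C2^{-jd/2}\le Ct .$$

We may assume $D(f)<\infty$. By (4) and (10), the series over levels of $\sum_\eta(\beta^\diamond_{j,\eta}-\beta_{j,\eta})\psi_{j,\eta}$ converges absolutely in $\mathbb L^p$. By (2), its sum is $f^\diamond-f-(\hat P_0-\bar f)$. Hence

$$\|f^\diamond-f\|_p\le C\,(t+D(f))\qquad\text{on }G.\tag{11}$$

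To handle $G^c$, let $W=1+n^{-1}\sum_i|Y_i|$. By (6) and Jensen's inequality, every moment of $W$ is bounded uniformly in $n$ and $f$. For every sample, $|\beta^\diamond_{j,\eta}|\le C2^{jd/2}W$. So (4) yields

$$\|f^\diamond-f\|_\infty\le F+W+CW\sum_{0\le j\le J}2^{jd}\le CnW .$$

Hölder's inequality and (8) now give

$$\mathbb E\big[\|f^\diamond-f\|_p^z\mathbb 1_{G^c}\big]\le Cn^z\big(\mathbb EW^{z(3z+1)}\big)^{\frac1{3z+1}}\,\mathbb P(G^c)^{\frac{3z}{3z+1}}\le Cn^{-z/2}\le Ct^z .$$

Together with (11), this proves the proposition. $\square$

## 8 Proof of Proposition 6.2

If $r>p$, Hölder's inequality and $\#\mathcal Z_j\le C2^{jd}$ show that (5) also holds with $r$ replaced by $p$ (in $a$ as well) and $M$ by $CM$. Both $r$ and $p$ exceed $dp/(2s+d)$, and the argument for that case, in Section 8.1, uses only (5) and $s>0$. We may therefore assume $r\le p$. When $p=\infty$, we read $r/p$ as $0$.

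The vector $(|\beta_{j,\eta}|\wedge t)_\eta$ has at most $C2^{jd}$ entries, its $\ell^\infty$ norm is at most $t$, and its $\ell^r$ norm is at most $M2^{-ja}$. Its $\ell^p$ norm is therefore bounded by each of

$$Ct2^{jd/p},\qquad t^{1-r/p}(M2^{-ja})^{r/p},\qquad M2^{-ja}.$$

Consequently,

$$D_j\le C\min\big\{t2^{jd/2},\ \ t^{1-r/p}2^{j\epsilon},\ \ 2^{-js'}\big\},\tag{12}$$

where

$$\epsilon=\frac d2-\frac rp\Big(s+\frac d2\Big),\qquad s'=s-\frac dr+\frac dp .$$

### 8.1 The regular case, $p<\infty$ and $r>\frac{dp}{2s+d}$

Here $\epsilon<0$. Define the real number $j_0$ by $2^{j_0(s+d/2)}=1/t$. At $j=j_0$, the first two terms in (12) both equal $t^{2\varsigma}$. Thus

$$D_j\le Ct^{2\varsigma}\min\big\{2^{(j-j_0)d/2},\ 2^{(j-j_0)\epsilon}\big\}.$$

Summing the geometric series on each side of $j_0$ gives $D(f)\le Ct^{2\varsigma}=CR_n$. Also $t\le R_n$, since $t<1$ and $2\varsigma<1$.

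### 8.2 The sparse case and the $\mathbb L^\infty$-norm

In all the remaining cases, $\epsilon\ge0$, $s'>0$ and $\epsilon+s'=a(1-r/p)$. Define $j_1>0$ by $2^{j_1a}=1/t$. At $j=j_1$, the last two terms in (12) both equal $t^{s'/a}=t^{2\vartheta}$. Thus

$$D_j\le Ct^{2\vartheta}\min\big\{2^{(j-j_1)\epsilon},\ 2^{-(j-j_1)s'}\big\}.$$

If $\epsilon>0$, which includes $p=\infty$, summation gives $D(f)\le Ct^{2\vartheta}$. If $\epsilon=0$, that is, if $p<\infty$ and $r=dp/(2s+d)$, it gives

$$D(f)\le C(1+j_1)t^{2\vartheta}\le C(\log n)t^{2\vartheta}.$$

In both cases $D(f)\le CR_n$. Finally, $2\vartheta=1-r/p-\epsilon/a\le1$, so $t\le R_n$. $\square$
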